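# Self-clocked TCP fluid flows at one router: generic instability of queue feedback and global stabilization by per-flow rate feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N\ge2$ TCP Reno sources with heterogeneous delays at one lossless FIFO router. We use a fluid model in which acknowledgments clock the sending rates. Take any smooth finite-dimensional AQM (*Active Queue Management*) that measures only the queue, and an equilibrium with a nonempty queue and a nonzero linearized gain. We prove that this equilibrium is unstable for an open dense set of the round trip times compatible with it, however small the gain. This covers RED, PI and REM. We then multiply the marking probability of a PI controller by an affine function of each flow's own rate. For any prescribed range of delays, and for small enough gains, one such controller drives every solution of the nonlinear model exponentially to the target queue length.

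## 1. INTRODUCTION

An AQM marks packets at a congested router so that TCP sources slow down before the buffer fills. Its purpose is a queueing delay that is both prescribed and steady. Since the router does not choose the round trip times (RTT) of its users, a useful design must remain stable when these vary.

Control theory has supplied many stability conditions for this loop, for RED, REM and PI in particular [2], [3], [4]. They indicate that a sufficiently gentle queue feedback is stable over a whole range of delays. Ariba, Gouaisbaut and Labit [1] proposed a different architecture, in which the probability applied to a flow depends on the queue and on the rate of that flow. They compute the gains from a bilinear matrix inequality, for a linearized model with given constant delays. This leaves open whether measuring the rates gives anything that queue feedback cannot, and whether the architecture can stabilize the nonlinear system when delays are unknown.

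All these works take the rate of a source to be its window divided by its RTT. For a self-clocked source, this is only the average over a round trip. The exact relation is the integral equation of Jacobsson et al. [5], developed in [6], [7]. It is known from these papers that bursts shorter than an RTT can persist. Tang et al. [6] also found that RTT ratios are critical for delay-based protocols, and exhibited unstable configurations. To our knowledge, this model has neither an instability theorem covering all queue-driven AQM nor a global stabilization theorem for TCP/AQM. We prove both, for a single router that marks packets and does not drop them.

- A smooth finite-dimensional AQM driven by the queue alone, with nonzero linearized gain, is unstable for an open dense set of RTT vectors (Theorem 1). The instability holds for the nonlinear model and is visible in the queue.
- If the normalized high-frequency gains of the flows are not all equal, there are infinitely many unstable roots for almost every RTT vector. On the other hand, a stable controller of small gain gives no unstable root when all RTT ratios are badly approximable by rationals (Theorem 2).
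- If all flows are marked alike, with nonzero gain and a fixed operating point, and the RTTs are independent with a density bounded above and below on an interval, the probability of instability tends to one as $N$ grows (Theorem 3).
- With a per-flow rate term of the kind proposed in [1], small PI gains give global exponential regulation for all delays in any prescribed compact range (Theorem 4). Delays are state dependent, and the queue may empty.

Several ideas come from elsewhere. Neutral systems are known to be sensitive to their delays [8]. Here, however, the uncontrolled system has no unstable root for any delays, and it is the feedback that creates one. The passage to nonlinear instability uses high-order approximate solutions, as in Grenier [9]. Our Lyapunov functional builds on Bramson's entropy for FIFO fluid networks [10], to which we add propagation, window dynamics and a controller. Rate-dependent dropping has long been used for fairness [11].

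Section 2 sets up the model. Section 3 proves the instability results, and Section 4 designs the stabilizing AQM. Section 5 applies both to the network of [1].

## 2. NETWORK DYNAMICS

The router has capacity $C$, backlog $b(t)$ and queueing delay $q=b/C$. Source $i\in\{1,\dots,N\}$ runs $\eta_i\ge1$ identical sessions with round trip propagation time $T_i>0$. Let $x_i(t)$ be the arrival rate of one such session at the router, and let $\tau_i(t)=T_i+q(t)$.

All variables are labeled by the time of arrival at the router. The fluid arriving at time $t$ is marked with probability $p_i(t)$ and leaves at rate $y_i(t)$. When its acknowledgment reaches the source, the window is $W_i(t)$. The fluid released at that moment reaches the router at time $t+\tau_i(t)$. With this labeling, forward and backward delays enter only through their sum.

The FIFO queue obeys

$$
1+\dot q=\begin{cases}\frac1C\sum_l\eta_lx_l,&q>0,\\[2pt] \max\{1,\frac1C\sum_l\eta_lx_l\},&q=0,\end{cases}
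\qquad y_i=\frac{x_i}{1+\dot q}. \tag{1}
$$

Thus $\sum\eta_iy_i\le C$, with equality when $q>0$. Put $\rho(W)=2/(2+W^2)$. The window follows

$$
\dot W_i=(1+\dot q)\,G_i,\qquad G_i=\max\Big\{\frac1{\tau_i}\Big(1-\frac{p_i}{\rho(W_i)}\Big),\,-\frac{y_i}2\Big\}. \tag{2}
$$

The first entry of the maximum is the usual Reno drift $\frac{W_i}{\tau_i}\big(\frac{1-p_i}{W_i}-\frac{W_ip_i}2\big)$. The factor $1+\dot q$ converts source time to router time. The second entry says that a source sends at least one packet per two acknowledgments, as in rate-halving [12]. It keeps rates positive and is inactive near an equilibrium.

Finally, a source sends at the acknowledgment rate plus the rate of change of its window:

$$
x_i(t+\tau_i(t))=y_i(t)+G_i(t). \tag{3}
$$

An initial state consists of $q(0)\ge0$, the state of the controller, and measurable rates $x_i$ on $[0,\tau_i(0)]$, bounded above and away from zero. The initial window is the amount of fluid in flight. By (1)–(3), this equality is preserved:

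$$
W_i(t)=\int_t^{t+\tau_i(t)}x_i(u)\,du. \tag{4}
$$

This is the relation of [5]. It replaces $x_i=W_i/\tau_i$.

Equations hold almost everywhere, and solutions are built by steps. On an interval of length $\min T_i$ the rates are already known. They determine $q$, then $p_i$, then $W_i$, and (3) extends the rates. Since $-y_i/2\le G_i\le1/T_i$, the rates and $1+\dot q$ stay locally bounded above and away from zero. For the controllers of Section 4, this gives a unique solution for all $t\ge0$. Integrating (1) over $[t,t+q(t)]$ and using (4) gives

$$
C\,q(t+q(t))=\int_t^{t+q(t)}\sum_i\eta_ix_i\le\sum_i\eta_iW_i(t). \tag{5}
$$

We call an AQM *queue-driven* if it has the form

$$
\dot\zeta=f(\zeta,q),\qquad p_i=h_i(\zeta,q), \tag{6}
$$

where $\zeta$ is finite dimensional, possibly absent, and $f,h_i$ are $C^\infty$ near the equilibrium considered. The fluid forms of RED, PI and REM are of this type. So is the law $\delta p_i=k_{1i}\delta x_i+k_{2i}\delta b$ of [1] when all $k_{1i}$ vanish.

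We consider equilibria with $q^*>0$. Until the end of Section 3, $\tau_i$ denotes the constant $T_i+q^*$. The equilibrium equations are

$$
f(\zeta^*,q^*)=0,\qquad p_i^*=h_i(\zeta^*,q^*)=\rho(W_i^*),\qquad x_i^*=W_i^*/\tau_i>0,\qquad \sum_i\eta_ix_i^*=C.
$$

Let $K_i(s)$ be the transfer function of (6) from $\delta q$ to $\delta p_i$. It is real, rational and proper. Define

$$
L_i(s)=\frac{K_i(s)}{p_i^*W_i^*},\qquad \epsilon_i(s)=\frac{L_i(s)}{s+p_i^*x_i^*}.
$$

Linearizing (2), (4) and (1) gives, respectively,

$$
\delta W_i=-x_i^*\epsilon_i\,\delta q,\qquad \delta W_i=\frac{e^{s\tau_i}-1}{s}\,\delta x_i+x_i^*\delta q,\qquad Cs\,\delta q=\sum_i\eta_i\delta x_i .
$$

The characteristic function is therefore

$$
\chi(s)=C+\sum_i\eta_ix_i^*\,\frac{1+\epsilon_i(s)}{e^{s\tau_i}-1}. \tag{7}
$$

An *unstable root* is a zero of $\chi$ with positive real part.

**Remark 1.** In the Reno drift, the factor $W_i/\tau_i$ multiplies a quantity that vanishes at equilibrium. Replacing it by its delayed value, as in [1], or by the instantaneous acknowledgment rate leaves $\chi$ unchanged.

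## 3. INSTABILITY OF QUEUE-DRIVEN AQM

Write $j=\sqrt{-1}$. The $i$th term of (7) has poles at $j\omega$ for large $\omega\in(2\pi/\tau_i)\mathbb Z$. They represent bursts circulating in connection $i$. The residues are

$$
r_i=\frac{\eta_ix_i^*}{\tau_i}\big(1+\epsilon_i(j\omega)\big).
$$

After its principal part is removed, this term is bounded on a disc of fixed radius around the pole. The bound is uniform for large $\omega$ and for parameters in a compact set. We show that two nearby poles whose residues have different phases produce an unstable root.

### 3.1 Two tools

**Lemma 1.** *Let $\omega,\delta\in\mathbb R$ and $r_1,r_2\in\mathbb C$ satisfy $\delta\operatorname{Im}(r_1\bar r_2)<0$. Put $\vartheta=r_1/(r_1+r_2)$, $\nu=|\operatorname{Im}\vartheta|$ and $\Lambda=1+2|\vartheta|$. Suppose that on the disc $|s-j\omega|\le\Lambda|\delta|$,*

$$
\chi(s)=\frac{r_1}{s-j\omega}+\frac{r_2}{s-j\omega-j\delta}+B(s),\qquad 2\Lambda^2|\delta|\,|B(s)|<\nu\,|r_1+r_2|,
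$$

*with $B$ holomorphic. Then $\chi$ has a zero in this disc with real part at least $\nu|\delta|/2$.*

*Proof.* With $s=j\omega+j\delta u$, the two fractions add up to

$$
\frac{(r_1+r_2)(u-\vartheta)}{j\delta\,u(u-1)}.
$$

The disc $|u-\vartheta|\le\nu/2$ misses the real axis, and $|u|,|u-1|\le\Lambda$ on it. On its boundary, the displayed expression exceeds $B$ in modulus. Rouché's theorem gives a zero inside. Finally, $\operatorname{Re}s=-\delta\operatorname{Im}u$, and $\operatorname{Im}\vartheta=\operatorname{Im}(r_1\bar r_2)/|r_1+r_2|^2$. ∎

The model is neutral and has state-dependent delays, so nonlinear instability needs its own proof.

**Lemma 2.** *If $\chi$ has an unstable root, then (1)–(4), (6) has a solution on a half-line $(-\infty,t_1]$ whose queue is not constant, and along which $q,\zeta,W_i,x_i$ tend exponentially to equilibrium as $t\to-\infty$. Hence initial states arbitrarily close to equilibrium in the uniform norm lead to a queue deviation of a fixed size.*

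*Proof.* Write $x_i=x_i^*+\dot\alpha_i$, $W_i=W_i^*+w_i$, $\zeta=\zeta^*+\xi$ and $q=q^*+v$, where $v=\frac1C\sum\eta_i\alpha_i$. With $Z=(\alpha,w,\xi)$, the model near equilibrium reads

$$
\alpha_i\big(t+\tau_i+v(t)\big)=\alpha_i(t)+w_i(t)-x_i^*v(t),\qquad \dot w_i=(1+\dot v)g_i(Z),\qquad\dot\xi=g_0(Z). \tag{8}
$$

The functions $g_0,\dots,g_N$ are smooth and vanish at $0$. Any Lipschitz solution of (8) with $Z$ and $\dot Z$ small solves the original equations.

*First order.* Let $\lambda$ be the root and $\sigma=\operatorname{Re}\lambda$. Let $\mathcal E_k$ be the space of real functions that are finite combinations of terms $t^me^{\lambda't}$ with $\operatorname{Re}\lambda'=k\sigma$. The meromorphic vector

$$
v=1,\qquad \xi=(sI-\partial_\zeta f)^{-1}\partial_qf,\qquad w_i=-x_i^*\epsilon_i,\qquad \alpha_i=-x_i^*\frac{1+\epsilon_i}{e^{s\tau_i}-1}
$$

satisfies the transformed linearization of (8), except that $Cv-\sum\eta_i\alpha_i=\chi(s)$. Multiply it by $e^{st}/\chi(s)$ and take the real part of the residue at $\lambda$. This gives a solution $Z_1\in\mathcal E_1$ of the linearized system with $v_1\not\equiv0$.

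*Higher orders.* The characteristic matrix $\mathcal A(s)$ of the linearized system is a constant matrix plus a diagonal with entries $e^{s\tau_i}$ and $s$. It is invertible for large real $s$, so its inverse is meromorphic. A forcing term $t^me^{\lambda't}F$ therefore admits the solution

$$
\operatorname*{Res}_{s=\lambda'}\ \frac{m!\,e^{st}}{(s-\lambda')^{m+1}}\,\mathcal A(s)^{-1}F .
$$

Thus the linearized operator maps $\mathcal E_k$ onto itself. These spaces are stable under shifts and derivatives, and $\mathcal E_k\mathcal E_l\subset\mathcal E_{k+l}$. Expanding (8) by Taylor's formula, we can successively choose $Z_k\in\mathcal E_k$ to cancel the terms of order $k$. Then $Z^a=Z_1+\dots+Z_n$ solves (8) up to a defect which, with its derivative, is $o(e^{n\sigma t})$ as $t\to-\infty$.

*Correction.* Let $\mathcal K$ be the set of Lipschitz functions $E$ on $(-\infty,t_0]$ with $E(-\infty)=0$ and $|\dot E|\le e^{n\sigma t}$. It is convex and compact in the uniform norm, and its elements satisfy $|E|\le e^{n\sigma t}/(n\sigma)$. For $Z=Z^a+E$, put $\psi_i(t)=t+\tau_i+v(t)$ and define $\hat Z$ by

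$$
\hat\alpha_i\circ\psi_i=\alpha_i+w_i-x_i^*v,\qquad \hat w_i=\int_{-\infty}^t(1+\dot v)g_i(Z),\qquad\hat\xi=\int_{-\infty}^tg_0(Z).
$$

Let $\hat E=\hat Z-Z^a$. Below, $M$ does not depend on $n$, and $o(1)$ refers to $t_0\to-\infty$ with $n$ fixed.

The derivatives of the $w$ and $\xi$ components of $\hat E$ are at most $\big(M/(n\sigma)+o(1)\big)e^{n\sigma t}$.

The $\alpha_i$ component of $\hat E$, composed with $\psi_i$, is the sum of three terms: a fixed linear function of $E$, the defect, and $\alpha_i^a\circ\psi_i^a-\alpha_i^a\circ\psi_i$, where $\psi_i^a=t+\tau_i+v^a$. The derivative of this sum is at most $(M+o(1))e^{n\sigma t}$. For $t_0$ negative enough, $\dot\psi_i\ge1/2$ and $\psi_i(t)\ge t+\tau_i/2$. The derivative of the $\alpha_i$ component at time $u$ is then at most

$$
2(M+o(1))\,e^{-n\sigma\tau_i/2}\,e^{n\sigma u}.
$$

Choosing first $n\ge2$ large and then $t_0$, we obtain $\hat E\in\mathcal K$. The map $E\mapsto\hat E$ is continuous. Indeed, uniform convergence in $\mathcal K$ implies uniform convergence of $\psi_i^{-1}$, weak-* convergence of $\dot v$, and $L^1$ convergence of $g_i(Z)$. Schauder's theorem gives a fixed point, which solves (8) for $t\le t_0-2\max\tau_i$. Its queue component is $v_1+o(e^{\sigma t})$, so it is not constant. ∎

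From now on, *unstable* has the meaning given in Lemma 2.

### 3.2 Arbitrary gains

Fix the AQM and the values $\zeta^*,q^*,W_i^*$. They form an equilibrium for exactly the RTT vectors in

$$
\mathcal S=\Big\{\tau\in(q^*,\infty)^N:\ \sum_i\eta_iW_i^*/\tau_i=C\Big\}.
$$

The functions $L_i$ are the same at all points of $\mathcal S$. In the coordinates $x_i^*$, the set $\mathcal S$ is an open convex subset of a hyperplane. The ratios $\beta_l=\tau_l/\tau_1$, $l\ge2$, are also coordinates on it.

Assume that some $K_i$ is not identically zero, say $K_1$. By the argument principle, the points of $\mathcal S$ with an unstable root form an open set. To prove that this set is dense, consider the rational function

$$
\Psi(\omega,\tau)=\operatorname{Im}\Big[\big(1+\epsilon_1(j\omega)\big)\overline{\big(1+\epsilon_2(j\omega)\big)}\Big].
$$

*Case $\Psi\not\equiv0$.* For $\tau$ in an open dense subset of $\mathcal S$, the function $\Psi(\cdot,\tau)$ has finitely many zeros. Within that subset, the points with $\beta_2$ rational and $\beta_3,\dots,\beta_N$ irrational are dense. At such a point, choose a large frequency

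$$
\omega=2\pi n/\tau_1=2\pi m/\tau_2,\qquad n,m\in\mathbb N,\qquad\Psi(\omega,\tau)\neq0 .
$$

No other source has a pole at $j\omega$. A small change of $\beta_2$ separates the two poles by

$$
\delta=\frac{2\pi}{\tau_2}(m-n\beta_2), \tag{9}
$$

which can be given either sign. As $\delta\to0$, the remainder $B$ stays bounded and $\operatorname{Im}(r_1\bar r_2)$ has a nonzero limit. Lemma 1 gives an unstable root for all small $\delta$ of one sign.

*Case $\Psi\equiv0$.* Take a segment of $\mathcal S$ on which only $x_1^*$ and $x_2^*$ vary, and put $u=p_1^*x_1^*$. Then $p_2^*x_2^*=c(A-u)$, with the positive constants

$$
c=\frac{p_2^*\eta_1}{p_1^*\eta_2},\qquad A=\frac{p_1^*}{\eta_1}(\eta_1x_1^*+\eta_2x_2^*).
$$

Fix $s=j\omega\ne0$ with $L_1(s),L_2(s)$ finite and $L_1(s)\ne0$. The rational function of $u$

$$
\frac{1+\epsilon_1}{1+\epsilon_2}=\frac{(u+s+L_1)\,(u-A-s/c)}{(u+s)\,\big(u-A-(s+L_2)/c\big)}
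$$

is real on an interval. Its poles, and its zeros, are thus symmetric under conjugation. The pole $-s$ is not cancelled, because $L_1\ne0$ and $A>0$. The other pole must then be $s$, and nothing cancels. The two zeros must also be conjugate. Hence

$$
L_2=(c-1)s-cA,\qquad L_1=(1/c-1)s-A.
$$

This holds for infinitely many $s$. Properness forces $c=1$ and $L_1=L_2\equiv-A$.

For $N\ge3$ this is impossible, since $A$ changes with the segment. For $N=2$ we have $A=p_1^*x_1^*+p_2^*x_2^*$, so $1+\epsilon_i(0)<0$ for both sources. Then $\chi(0^+)=-\infty$ and $\chi(+\infty)=C$, and every point of $\mathcal S$ has a positive real root.

Together with Lemma 2, this proves the first main result.

**Theorem 1.** *Let $N\ge2$. Consider a queue-driven AQM (6) and an equilibrium with $q^*>0$ at which the $K_i$ are not all identically zero. This equilibrium of the nonlinear model is unstable for every $\tau$ in an open dense subset of $\mathcal S$.*

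In particular, no tuning with nonzero gain has a positive stability margin with respect to the propagation delays.

### 3.3 Flow-dependent gains

A dense open set can have small measure, so we now ask how often instability occurs. Let $\gamma_i=L_i(\infty)$ and suppose that $\gamma_1\ne\gamma_2$. We have $\epsilon_i(j\omega)=-j\gamma_i/\omega+O(\omega^{-2})$. For two poles at bounded distance near a large frequency $\omega$, the quantity $\operatorname{Im}(r_1\bar r_2)$ therefore has the sign of $\gamma_2-\gamma_1$, and $\nu$ is of order $1/\omega$. Lemma 1 applies along any sequence on which $\delta$ has the opposite sign, $\omega\delta\to0$, and $B$ is bounded.

We use two classical facts.

- For almost every real number, the partial quotients of even index are unbounded, and so are those of odd index. This is a case of the Borel–Bernstein theorem [13].
- For distinct integers $n_k$, the sequence $n_k\beta$ is equidistributed modulo $\mathbb Z^d$ for almost every $\beta\in\mathbb R^d$. This is Weyl's theorem [14].

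Convergents alternate around their limit. By the first fact, for almost every $\beta_2$ and for either sign, there are integers $m_k$ and $n_k\to\infty$ such that $m_k-n_k\beta_2$ has that sign and $n_k|m_k-n_k\beta_2|\to0$. By (9), $\omega\delta\to0$ at the frequencies $\omega=2\pi n_k/\tau_1$.

By the second fact, for almost every $(\beta_3,\dots,\beta_N)$, infinitely many $k$ have each $n_k\beta_l$, $l\ge3$, at distance at least $1/4$ from $\mathbb Z$. Along these indices $B$ is bounded, and we obtain infinitely many unstable roots.

These conditions involve only the ratios of the RTTs. Impose them for every pair of sources and both signs. By Fubini's theorem, they define a cone $\mathcal B\subset(0,\infty)^N$ of full measure.

Some restriction on the ratios is needed. Suppose that each $\beta=\tau_l/\tau_i$, $l\ne i$, is *badly approximable*, meaning that $\inf_{n\ge1}n\operatorname{dist}(n\beta,\mathbb Z)>0$. For $\operatorname{Re}s>0$, put

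$$
z_i=e^{-s\tau_i},\qquad\chi_0=\sum_i\frac{\eta_ix_i^*}{1-z_i},\qquad U=\sum_i\frac{\eta_ix_i^*}{|1-z_i|}.
$$

Then $\operatorname{Re}\chi_0\ge C/2$ and $|\chi-\chi_0|\le U\max|\epsilon_i|$. We claim that $U\le M(1+|s|)|\chi_0|$ for a constant $M$.

As $s\to0$, $U/|\chi_0|\to1$. For $s$ bounded away from $0$ and $c$ small, at most one index has $|1-z_i|<c/(1+|s|)$. Otherwise $s\tau_i$ and $s\tau_l$ would lie within $O(c/(1+|s|))$ of some $2\pi jn$ and $2\pi jm$, with $0<|n|=O(|s|)$. This would give $|n\tau_l/\tau_i-m|=O(c/|n|)$, which is excluded for small $c$. Hence $U\le|\chi_0|+O(1+|s|)$, and the claim follows.

If $|L_i|\le\gamma_0$ on the right half-plane, then $|\epsilon_i|=O(\gamma_0/(1+|s|))$. For small $\gamma_0$ we conclude that $|\chi-\chi_0|<|\chi_0|$. This gives the following theorem.

**Theorem 2.** *Let $N\ge2$, and consider a queue-driven AQM at an equilibrium with $q^*>0$.*

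*(a) There is a cone $\mathcal B$ of full Lebesgue measure, depending only on $N$, with the following property. If $\tau\in\mathcal B$ and the numbers $L_i(\infty)$ are not all equal, then $\chi$ has infinitely many unstable roots, and the equilibrium is unstable.*

*(b) If all ratios $\tau_l/\tau_i$, $l\neq i$, are badly approximable, there is $\gamma_0>0$, depending on the operating point, such that $\chi$ has no unstable root whenever $|L_i(s)|\le\gamma_0$ for all $i$ and all $\operatorname{Re}s>0$.*

**Remark 2.** The cone $\mathcal B$ does not depend on the controller. Part (a) therefore also applies to gains tuned with exact knowledge of the delays.

### 3.4 Many sources marked alike

RED and PI mark all flows alike, so Theorem 2(a) does not apply to them. Fix such an AQM and its operating point, with common values $p^*$, $W^*$ and $L\not\equiv0$. Take $\eta_i=1$. Let the $\tau_i$ be independent and identically distributed on a compact interval $J\subset(q^*,\infty)$, with a density bounded above and away from zero. Set $C=\sum W^*/\tau_i$, so that the operating point is retained.

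For $\omega\ne0$ with $L(j\omega)$ finite and nonzero, the map $u\mapsto1+L(j\omega)/(j\omega+u)$ sends the real line onto a circle less one point. No arc of a circle lies on a line. Hence $\Psi$ is not identically zero on $\mathbb R\times J^2$. As in Section 3.2, we can choose distinct interior points $\bar\tau_1,\bar\tau_2\in J$ and a large $\omega_0=2\pi n/\bar\tau_1=2\pi m/\bar\tau_2$ with $\Psi\neq0$.

Fix a small interval $I$ around $\omega_0$, and let $\delta_N=1/(N\log^2N)$. Call an ordered pair $(i,l)$ *close* if

$$
\omega=\frac{2\pi n}{\tau_i}\in I,\qquad\delta=\frac{2\pi m}{\tau_l}-\omega,\qquad\delta_N\le|\delta|\le2\delta_N,
$$

and $\delta$ has the sign required by Lemma 1. For $I$ small and $N$ large, this sign is fixed, and $\nu$, $\Lambda$ and the modulus of the sum of the two residues are bounded above and away from zero.

A pair is close with probability of order $\delta_N$. Two pairs with exactly one common index are both close with probability $O(\delta_N^2)$, and disjoint pairs are independent. The number of close pairs thus has mean of order $N/\log^2N$ and variance

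$$
O(N^2\delta_N+N^3\delta_N^2)=O(N/\log^2N).
$$

It exceeds half its mean with probability tending to one.

Given a close pair, let $d_k=\operatorname{dist}(\omega,2\pi\mathbb Z/\tau_k)$ for $k\ne i,l$. Conditionally on $\tau_i$ and $\tau_l$, we have $\mathbb P(d_k\le v)=O(v)$. Consequently, $\min d_k\ge N^{-2}$ with probability $1-O(1/N)$, and $\mathbb E\min(1/d_k,N^2)=O(\log N)$. By Markov's inequality,

$$
\sum_{k\ne i,l}1/d_k\le N\log^{3/2}N \tag{10}
$$

with conditional probability $1-o(1)$. A second use of Markov's inequality shows that, with probability tending to one, at least half of the close pairs satisfy (10).

For such a pair, $d_k/\delta_N\ge\log^{1/2}N$ for every $k\ne i,l$. On the disc of Lemma 1 we then have $|B|=O(N+\sum1/d_k)=o(1/\delta_N)$, so the lemma applies. The discs of two such pairs are disjoint, since otherwise a third source would have a pole within $O(\delta_N)$ of $j\omega$. We have proved the following.

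**Theorem 3.** *In the setting of this subsection, there are constants $c,\Omega>0$ such that, with probability tending to one as $N\to\infty$, the function $\chi$ has at least $cN/\log^2N$ zeros with $|s|\le\Omega$ and $\operatorname{Re}s\ge c/(N\log^2N)$. In particular, the equilibrium is unstable with probability tending to one.*

## 4. STABILIZATION AND QUEUE REGULATION: DESIGN OF A PER-FLOW AQM

The modes found above are mostly exchanges of bandwidth between flows, which barely affect the queue. Measuring the individual rates allows the router to damp them.

Let $T_i\in[T_-,T_+]$ with $T_->0$, and let $q_0>0$ be the target delay. From here on, $\tau_i=T_i+q(t)$ again. We propose

$$
p_i=a_i\,\mu\,(1+\theta_iy_i),\qquad\mu\in[\mu_-,\mu_+], \tag{11}
$$

where $\mu$ is common to all flows and

$$
a_i>0,\qquad0<\mu_-<\mu_+,\qquad0<\theta_i\le T_-,\qquad a_i\mu_+(1+\theta_iC/\eta_i)\le1. \tag{12}
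$$

By (1), the router can compute $y_i(t)$ from the arrival rates and the queue at time $t$.

For frozen $q$ and $\mu$, let $X_i(q,\mu)$ be the unique positive solution $x$ of

$$
a_i\mu(1+\theta_ix)=\rho\big(x(T_i+q)\big). \tag{13}
$$

It is smooth, and both its partial derivatives are negative. Put $S=\sum\eta_iX_i$. Let $Q(\mu)$ solve $S(Q,\mu)=C$, with $Q(\mu)=0$ if $S(0,\mu)\le C$. The equilibrium for frozen $\mu$ is

$$
q=Q(\mu),\qquad x_i^\mu=X_i(Q(\mu),\mu),\qquad W_i^\mu=(T_i+Q(\mu))\,x_i^\mu .
$$

These are Lipschitz functions of $\mu$. We assume that the target can be reached:

$$
S(q_0,\mu_+)<C<S(q_0,\mu_-). \tag{14}
$$

Then $Q(\mu^*)=q_0$ for a unique interior $\mu^*$. The function $Q$ is nonincreasing, and $Q'(\mu^*)<0$. Write $x_i^*=x_i^{\mu^*}$.

The signal $\mu$ is generated by one of two laws:

$$
\text{(PI)}\quad\dot\mu=k_P\dot q+k_I(q-q_0),\qquad\qquad\text{(P)}\quad\mu=\operatorname{sat}_{[\mu_-,\mu_+]}\big(\mu^*+k_P(q-q_0)\big).
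$$

In (PI), $k_P\ge0$ and $k_I>0$, and $\mu$ is held at an endpoint while the right side pushes outward. This law uses no knowledge of the delays. In (P), $k_P>0$ and we set $k_I=0$. Its linearization has the structure of [1], with the rate of each flow read at the output of the router.

Put $k=k_P+k_I$, and assume $k\le1$. The positive constants $c,M$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $N,\eta_i,C,T_\pm,q_0$ and the parameters in (12). Constants $M'$ may also depend on the delays and the gains.

### 4.1 Ultimate bounds

Let $\hat W_i(\mu)=\rho^{-1}(a_i\mu)$ and $\bar W_i=\hat W_i(\mu_-)$. The first entry of the maximum in (2) equals

$$
\frac{a_i\mu}{2\tau_i}\big(\hat W_i(\mu)^2-W_i^2\big)-\frac{a_i\mu\theta_i}{\tau_i\rho(W_i)}\,y_i. \tag{15}
$$

Thus $\dot W_i\le0$ when $W_i\ge\bar W_i$. The windows are bounded, and by (5) so is the queue. While $W_i\ge\bar W_i$, we then have $\dot W_i\le-c'x_i$ for some $c'>0$ depending on the solution. By (4), the window loses at least $c'\bar W_i$ in each such round trip. Using (5) and (3), we obtain after a finite time

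$$
W_i\le\bar W_i,\qquad q\le\bar q:=\frac1C\sum_i\eta_i\bar W_i,\qquad x_i\le Y:=C+\frac1{T_-}. \tag{16}
$$

From then on, $|\dot q|\le M$ and $|\dot\mu|\le Mk$. Note that $Q(\mu)<\bar q$, because $X_i<\bar W_i/(T_i+q)$. Put $H=T_++\bar q$.

We next bound the margin $\ell=\hat W_i(\mu)-W_i$ from below. By (2) and (15),

$$
\dot\ell\ge c\,x_i-M\max(\ell,0)-Mk. \tag{17}
$$

Choose $\ell_1>0$ small. If $\ell\le\ell_1$ throughout $[t,t+H]$, then $\int_t^{t+H}x_i\ge W_i(t)\ge\hat W_i(\mu_+)/2$. For $\ell_1$ and $k$ small enough, (17) then gives

$$
\ell(t+H)-\ell(t)>\ell_1. \tag{18}
$$

Hence $\ell(t_1)>\ell_1$ at some time $t_1$. On $[t_1,t_1+2H]$, inequality (17) gives, for small $k$,

$$
\ell\ge\ell_1e^{-2MH}-k\ge\ell_0:=\tfrac12\ell_1e^{-2MH}.
$$

By (18), $\ell$ cannot stay in $[0,\ell_1]$ throughout $[t_1+H,t_1+2H]$. It therefore exceeds $\ell_1$ again in that interval. By induction, $\ell\ge\ell_0$ for all $t\ge t_1$.

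Let $t_0$ be a time after which these bounds hold for every source. Define

$$
R_i(w,\mu)=\frac1{\theta_i}\Big(\frac{\rho(w)}{a_i\mu}-1\Big),\qquad R_i(t)=R_i(W_i(t),\mu(t)).
$$

For $t\ge t_0$, the bound on the margin gives $c\le R_i(t)\le M$. Moreover,

$$
G_i=\kappa_i\,(R_i-y_i)\qquad\text{with }c\le\kappa_i\le1. \tag{19}
$$

When the first entry in (2) is active, this holds with $\kappa_i=\theta_i/\big(\tau_i(1+\theta_iR_i)\big)$. When the second is active, $\kappa_i=y_i/\big(2(y_i-R_i)\big)$ lies between $1/2$ and that value. Each round trip thus moves the rate from $y_i$ toward $R_i$ without overshoot.

### 4.2 An entropy functional

Let $\Gamma(u)=u\log u-u$ and $\phi=\Gamma+1\ge0$. Define

$$
V=\sum_i\eta_i\Big[\int_t^{t+\tau_i}\Gamma(x_i)\,du-\int_0^{W_i}\log R_i(w,\mu)\,dw\Big]+Cq-V_0(\mu), \tag{20}
$$

where $V_0(\mu)$ makes $V$ vanish at the equilibrium for frozen $\mu$. Using (4), this becomes

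$$
V=\sum_i\eta_i\Big[\int_t^{t+\tau_i}x_i^\mu\,\phi\Big(\frac{x_i}{x_i^\mu}\Big)du+\int_{W_i^\mu}^{W_i}\log\frac{x_i^\mu}{R_i(w,\mu)}\,dw\Big]+\Big(C-\sum_i\eta_ix_i^\mu\Big)q. \tag{21}
$$

Indeed, the two expressions differ by a function of $\mu$ alone, and both vanish at that equilibrium. Since $R_i$ decreases in $w$ and $R_i(W_i^\mu,\mu)=x_i^\mu$, every term in (21) is nonnegative.

So $V_0(\mu)$ is the minimum of the other terms of (20), and the minimizer is continuous in $\mu$. The envelope theorem gives

$$
\partial_\mu V=-\sum_i\eta_i\int_{W_i^\mu}^{W_i}\partial_\mu\log R_i(w,\mu)\,dw=O(E),
$$

where

$$
E=|q-Q(\mu)|+\sum_i|W_i-W_i^\mu| .
$$

We now differentiate (20). From (3) and $x_i=(1+\dot q)y_i$,

$$
\frac d{dt}\int_t^{t+\tau_i}\Gamma(x_i)=(1+\dot q)\big[\Gamma(y_i+G_i)-\Gamma(y_i)\big]-x_i\log(1+\dot q).
$$

By (1), $\sum\eta_ix_i\log(1+\dot q)=C(1+\dot q)\log(1+\dot q)$, whether or not the queue is empty. Hence

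$$
\dot V=-C\phi(1+\dot q)+(1+\dot q)\sum_i\eta_i\int_{y_i}^{y_i+G_i}\log\frac u{R_i}\,du+\dot\mu\,\partial_\mu V. \tag{22}
$$

This identity is exact, and it contains no delayed term.

By (19), $y_i+G_i$ lies between $y_i$ and $R_i$. Both limits of integration are at most $Y$. Each integral in (22) is therefore at most $-G_i^2/(2Y)$. Since $\dot q$ and $G_i$ are bounded, we also have

$$
\phi(1+\dot q)\ge c\,\dot q^2,\qquad G_i^2\le2(1+\dot q)G_i^2+M\dot q^2 .
$$

Consequently, for $t\ge t_0$,

$$
\dot V\le-c\Big(\dot q^2+\sum_iG_i^2\Big)+M|\dot\mu|E. \tag{23}
$$

### 4.3 The dissipation controls the error

Set

$$
D=\dot q^2+\sum_iG_i^2+\dot\mu^2,\qquad\Delta(t)^2=\int_t^{t+H}D .
$$

On $[t,t+H]$, each of $q,W_i,\mu,R_i$ varies by $O(\Delta)$. We have $|y_i-R_i|\le M|G_i|$ by (19), and $|x_i-y_i|\le C|\dot q|$ by (1). Thus $x_i$ and $y_i$ are within $O(\Delta)$ of the constant $R_i(t)$ in $L^2(t,t+H)$.

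Equation (4) gives $W_i=\tau_iR_i+O(\Delta)$ at time $t$. Therefore

$$
a_i\mu(1+\theta_iR_i)=\rho(W_i)=\rho(R_i\tau_i)+O(\Delta).
$$

The left side of (13) minus its right side has slope at least $a_i\mu_-\theta_i$ in $x$. It follows that $R_i=X_i(q,\mu)+O(\Delta)$.

Averaging $\sum\eta_iy_i\le C$ over the interval gives $S(q,\mu)\le C+O(\Delta)$. If $q(t)>\sqrt H\Delta$, the queue stays positive on the interval, and $S(q,\mu)=C+O(\Delta)$. We also have $\partial_qS\le-c$ on $[0,\bar q]$. There are two cases.

- If $q<Q(\mu)$, then $S(Q,\mu)=C$, so $c(Q-q)\le S(q,\mu)-C\le M\Delta$.
- If $q>Q(\mu)$, then either $q\le\sqrt H\Delta$, or $c(q-Q)\le C-S(q,\mu)\le M\Delta$.

In both cases $q=Q(\mu)+O(\Delta)$. Hence $R_i=x_i^\mu+O(\Delta)$ and $W_i=W_i^\mu+O(\Delta)$. We have shown that

$$
E(t)^2+\sum_i\int_t^{t+H}\big(x_i(u)-x_i^{\mu(t)}\big)^2du\le M\Delta(t)^2. \tag{24}
$$

### 4.4 Closing the loop

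Let

$$
V_1(\mu)=\frac{k_I}k\int_{\mu^*}^\mu\big(q_0-Q(u)\big)\,du\ \ge0 .
$$

Under either law, $\dot\mu$ equals $k_P\dot q+k_I(q-q_0)$ or $0$ almost everywhere. Thus $\dot\mu^2=\dot\mu\,\big(k_P\dot q+k_I(q-q_0)\big)$, and

$$
\dot V_1\le-\dot\mu^2/k+|\dot\mu|\,(|\dot q|+E).
$$

Add (23), apply Young's inequality and use (24). For $\mathcal V=V+V_1$, this gives

$$
\dot{\mathcal V}\le-cD+Mk\,(D+\Delta^2).
$$

Choose $k$ so small that $Mk(1+H)\le c/2$. Since $\int_t^{t'}\Delta^2\le H\int_t^{t'+H}D$ and $\mathcal V\ge0$,

$$
\frac c2\int_t^{t'}D\le\mathcal V(t)+MkH\int_{t'}^{t'+H}D.
$$

The function $D$ is bounded, so this shows that it is integrable. Letting $t'\to\infty$ gives

$$
\mathcal I(t):=\int_t^\infty D\le M\,\mathcal V(t). \tag{25}
$$

We next show that $|\mu(t)-\mu^*|\le M'\Delta(t)$.

Under (P), the numbers $q-q_0$ and $q_0-Q(\mu)$ have the same sign. Hence $|q-q_0|\le E\le M\Delta$, and the claim follows.

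Under (PI), there is nothing to prove if $|\mu(t)-\mu^*|\le\sqrt H\Delta$. Suppose that $\mu(t)>\mu^*+\sqrt H\Delta$. The lower endpoint is not reached on $[t,t+H]$, so $\dot\mu\le k_P\dot q+k_I(q-q_0)$ there. Integrating and using (24) gives $k_IH\big(q_0-Q(\mu(t))\big)\le M\Delta$. The claim follows because $Q$ is monotone and $Q'(\mu^*)<0$. The opposite case is symmetric.

Measure the distance to equilibrium by

$$
d(t)^2=(q-q_0)^2+(\mu-\mu^*)^2+\sum_i\int_t^{t+\tau_i}(x_i-x_i^*)^2du .
$$

By (4), it also controls the windows. The claim and (24) give $d\le M'\Delta$.

We also have $\mathcal V\le M'd^2$. The first terms of (21) are handled by $\phi(u)\le(u-1)^2$. The window terms and $V_1$ are at most quadratic. The last term of (21) is bounded, and it vanishes for $\mu$ near $\mu^*$. With (25), we obtain

$$
\mathcal I(t)\le M'd(t)^2,\qquad d(t)^2\le M'\big(\mathcal I(t)-\mathcal I(t+H)\big).
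$$

Thus $\mathcal I$ decreases by a fixed factor over each interval of length $H$, and $d^2\le M'\mathcal I$ decays exponentially.

Finally, suppose that the initial rates are at most $Y$ and that $d(0)$ is small. Then (16) holds from time $0$. For the queue, this follows from (5) when $t\ge q(0)$, and from (1) and $q_0<\bar q$ before that time. The equilibrium has $\ell>\ell_1$ by (18), so the initial state does too. We may therefore take $t_0=0$. This completes the proof of the second main result.

**Theorem 4.** *Fix $N,\eta_i,C,T_\pm,q_0$ and parameters satisfying (12). There is $k_0>0$ with the following property. Let the delays $T_i\in[T_-,T_+]$ satisfy (14), and apply (11) with law (PI) or (P) and $k_P+k_I\le k_0$. Then there are $M',\lambda_0>0$ such that every solution of the nonlinear model (1)–(4) satisfies*

$$
d(t)\le M'e^{-\lambda_0(t-t_0)}\,d(t_0),\qquad t\ge t_0,
$$

*for some finite $t_0$. If the initial rates are at most $C+1/T_-$ and $d(0)$ is small enough, then $t_0=0$. In particular, the equilibrium is stable in the distance $d$ among such initial states, and every solution has $b(t)\to Cq_0$ exponentially.*

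**Remark 3.** One PI design satisfies the hypotheses on any prescribed range of delays. Put $a_i=1$ and $\bar x=C/\sum\eta_i$. Choose $\mu_+$ strictly between $\rho(\bar x(T_-+q_0))$ and $1$. Choose a common $\theta$ small enough for (12), and then $0<\mu_-<\rho(\bar x(T_++q_0))/(1+\theta\bar x)$. By (13), $X_i(q_0,\mu_+)<\bar x<X_i(q_0,\mu_-)$, so (14) holds throughout $[T_-,T_+]^N$.

**Remark 4.** When the delays are known, any positive allocation with $\sum\eta_ix_i^*=C$ can be imposed. Take $\mu^*=1$ and $a_i=\rho(x_i^*(T_i+q_0))/(1+\theta_ix_i^*)$, with $\theta_i$ small and $\mu_\pm$ close to $1$. The service differentiation sought in [1] is then achieved globally by the memoryless law (P).

## 5. NUMERICAL EXAMPLE

The network of [1] has three sources with ten sessions each, $C=2500$ packets/s and $q_0=40$ ms. Its RTTs are $150$, $250$ and $350$ ms, and each session is assigned $\bar x\approx83.3$ packets/s. The queue gains computed there are $k_{2i}=(0.27,\,0.13,\,0.08)\times10^{-3}$. They give

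$$
L_i=Ck_{2i}\Big(\frac1{W_i^*}+\frac{W_i^*}2\Big)\approx4.27,\quad3.40,\quad2.92 .
$$

These numbers are distinct. By Theorem 2(a), that controller with its rate gains removed is unstable for almost every RTT vector in $\mathcal S$.

Now suppose that the propagation times are only known to lie between $10$ and $500$ ms. Take

$$
p_i=\mu\,(1+\theta y_i),\qquad\theta=0.01\text{ s},\qquad\mu\in[5\times10^{-4},\,0.25],
$$

with law (PI). Condition (12) holds because $0.25\times3.5<1$. Over this range of delays, $\rho(\bar x(T_i+q_0))$ lies between $9.8\times10^{-4}$ and $0.104$. Since $\mu_-(1+\theta\bar x)<9.2\times10^{-4}$ and $\mu_+(1+\theta\bar x)>0.45$, condition (14) holds throughout. For small enough gains, every solution converges to a backlog of $100$ packets, for all these delays.

With $\theta=0$, the same formula is the ordinary PI controller, and its equilibrium lies strictly inside the range of $\mu$. Theorem 1 applies on each set $\mathcal S$, and $\chi$ depends continuously on the delays. This controller is therefore unstable on an open dense subset of the same range of delays, for every $k_P\ge0$ and $k_I>0$.

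## 6. CONCLUSION

In the self-clocked fluid model of one router, a smooth queue-driven AQM with nonzero linearized gain is never robustly stable with respect to heterogeneous delays. The per-flow architecture of [1] removes this obstruction. With a rate factor and small gains, the PI controller regulates the queue from every initial state, over any prescribed compact range of delays.

These results concern the deterministic fluid model. The resonant modes can grow slowly, and we have not studied how packet granularity or timing noise affects them. Theorem 4 assumes unfiltered rate measurements and the window law (2), and its threshold $k_0$ is not computed explicitly.
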